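# How Much Does the Average Coding Delay Vary among Dense Codes over Lossy Line Networks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average coding delay of a random linear network code (dense code) is its decoding time averaged over the packet losses, with the code held fixed. We determine how much this quantity varies from one dense code to another over line networks with regular transmissions and independent Bernoulli losses. The field, the number $L\ge2$ of links and the success probabilities $0<p_i<1$ are fixed, the coding coefficients are indexed by time slots, and the message size $k$ grows. The variance is $\Theta(1)$ if the first link is not a worst link, $\Theta(k^{-1/2})$ if the first link is a worst link and the last is not, and $\Theta((\ln k)/k)$ if both are. Thus almost all dense codes have the same average coding delay up to a vanishing fraction of one slot exactly when the first link is a worst link. Reversing the network preserves the distribution of the coding delay, yet it can change the order of this variance.

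## I. Introduction

Dense codes achieve the min-cut capacity of line networks with random losses, as shown by Lun *et al.* [1]. The approach to capacity is commonly measured by the *coding delay*, the time at which the sink can decode, and by the *average coding delay*, the mean of that time over the traffic.

Pakzad *et al.* [2] analyzed the delay over identical links in tandem. Dikaliotis *et al.* [3], [4] worked over a field large enough for accidental linear dependence to be ignored. Writing $p$ for the smallest success probability, they found a mean delay of $k/p+O(1)$ when one link attains $p$, and $k/p+O(\sqrt k)$ otherwise. In their setting all codes behave alike.

Heidarzadeh and Banihashemi [5], [6] considered the binary field, where the average coding delay depends on the code. They introduced the *$\epsilon$-constrained average coding delay*, which is exceeded by at most a fraction $\epsilon$ of the codes, and gave upper bounds on it. These bounds do not say how far apart two codes actually are. This matters whenever the coefficients are drawn once, for instance from a stored seed, and then reused. To our knowledge the question has not been studied. The nearest results concern ranks of random triangular matrices [7], [8], which correspond to two lossless links and leave no traffic to average over.

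We answer the question for regular transmissions and Bernoulli losses, with slot-indexed coefficients and with the field and the network fixed. Call link $i$ a *worst link* if $p_i=p$, and put

$$
\sigma_k=\begin{cases}1,& p_1>p,\\ k^{-1/4},& p_1=p<p_L,\\ \sqrt{(\ln k)/k},& p_1=p_L=p.\end{cases}\tag{1}
$$

Our results are as follows.

- The standard deviation of the average coding delay is $\Theta(\sigma_k)$, and so is each higher central $L^r$ norm (Theorems 1 and 2).
- For each fixed small $\epsilon$, the $\epsilon$-constrained average coding delay, before rounding to an integer, exceeds the ensemble mean by $\Theta(\sigma_k)$. For every $\epsilon$, it lies within $O(\ln(2/\epsilon))$ of the min-cut lower bound, uniformly in $k$ (Theorem 3).
- The variance can depend on the direction in which the network is used, although the distribution of the coding delay does not (Section VI).

The three orders have a common explanation. A coefficient matters mainly at a *corner* of a minimum cut, that is, at a time when the cut passes from one link to the next. The variance then behaves like $\sum_t\Pr\{\text{corner at }t\}^2$. If the first link is not a worst link, there is a corner in the first few slots. If the last link is not, there is one near the decoding time, which is spread over about $\sqrt k$ slots. Between two worst links the corner has a density of arcsine type, whose squares sum to order $(\ln k)/k$.

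Several of our tools are known. Rank differences are treated as queues in [1]–[4]. Bounding a failure probability by a sum over cuts is standard, see [9], and recursion (5) below is a discrete-time form of the one-particle duality of $q$-TASEP [10]. Variances given by collision probabilities occur for random walks in random environments [11], and nearly optimal paths are studied for Brownian last passage percolation in [12]. The main steps here are a bound on the influence of one local encoding vector (Lemma 3) and a count of nearly minimum cuts that loses no logarithmic factor (Lemma 6).

## II. Network Model and Problem Setup

The nodes are $v_0,\dots,v_L$, with $L\ge2$, and link $i$ joins $v_{i-1}$ to $v_i$. In each slot $t=1,2,\dots$ the links are used once each, in the order $1,\dots,L$, with no propagation delay. Let $\omega_i(t)=1$ if the transmission over link $i$ succeeds, and $\omega_i(t)=0$ otherwise. These variables form the *traffic* $\omega$. They are independent, with $\Pr\{\omega_i(t)=1\}=p_i\in(0,1)$. We write $p=\min_ip_i$ and $S_i(s,t]=\sum_{s<s'\le t}\omega_i(s')$.

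A *dense code* over $\mathbb F_q$ consists of an infinite matrix $G$ and infinite lower triangular matrices $\Lambda_i=(\lambda_i(t,s))_{s\le t}$, $2\le i\le L$. Their entries are uniform, mutually independent and independent of $\omega$. For message vectors $x_1,\dots,x_k$, the packets received in slot $t$ are

$$
y_1(t)=\omega_1(t)\sum_{j\le k}G(t,j)x_j,\qquad y_i(t)=\omega_i(t)\sum_{s\le t}\lambda_i(t,s)\,y_{i-1}(s).
$$

A packet is thus labelled by its slot, and a lost packet counts as zero, as in the link-failure model of [13]. Some such convention is needed in order to hold the code fixed while the traffic varies. Our results concern this one.

The coding delay $T_k$ is the first slot at which the global encoding vectors at $v_L$ have rank $k$. Define

$$
A_k=\mathbb E[T_k\mid\text{code}],\qquad \mu_k=\mathbb E\,T_k,\qquad a_k(\epsilon)=\inf\{a:\Pr\{A_k>a\}\le\epsilon\}.
$$

Then $A_k$ is the average coding delay, and the $\epsilon$-constrained average coding delay of [5] is $\lceil a_k(\epsilon)\rceil$.

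A *cut* $\gamma$ with horizon $N$ is a sequence of integers $0=t_0\le t_1\le\dots\le t_L=N$. Equivalently, it is a nondecreasing assignment of links to the slots $1,\dots,N$, with link $i$ assigned to $(t_{i-1},t_i]$. Its *value* is $|\gamma|=\sum_iS_i(t_{i-1},t_i]$. Let $K(N)$ be the least value of a cut with horizon $N$, and let $T_k^*=\min\{N:K(N)\ge k\}$ be the *min-cut time*.

Throughout, $\theta=1/q$, $\langle n\rangle=n+1$, and $\|\cdot\|_r$ is the $L^r$ norm. The positive constants $c,C$ depend only on $q,L,p_1,\dots,p_L$ and may change from line to line.

## III. Dense Codes over a Given Traffic

In this section we condition on the traffic and write $\mathbb E^\omega$ for the conditional expectation. Let $\Omega_i=\operatorname{diag}(\omega_i(1),\omega_i(2),\dots)$. Let $M_i(t)$ consist of the first $t$ rows of $\Omega_i\Lambda_i\cdots\Omega_2\Lambda_2\Omega_1$. This matrix maps the packets sent by the source to those received by $v_i$. Put

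$$
R_i(t)=\operatorname{rank}M_i(t),\qquad g_i(t)=R_{i-1}(t)-R_i(t-1),\qquad \tau_m=\min\{N:R_L(N)\ge m\}.
$$

We call $g_i(t)$ the *backlog*. The local encoding vectors $\lambda_i(t,\cdot)$ are revealed in the lexicographic order of the *steps* $(t,i)$. Let $\mathcal F_{t,i}$ be generated by those up to step $(t,i)$, and $\mathcal F^-_{t,i}$ by those strictly before it.

Given $\omega$ and $\mathcal F^-_{t,i}$, the vector $\lambda_i(t,\cdot)M_{i-1}(t)$ is uniform in the row space of $M_{i-1}(t)$. The row space of $M_i(t-1)$ is a subspace of it, of codimension $g_i(t)$. So the indicator $\nu_{t,i}$ that the vector falls in this subspace has conditional mean $\theta^{g_i(t)}$. Given $\omega$, the ranks therefore form a Markov chain with respect to this filtration. The chain can be realized as

$$
R_1(t)=S_1(0,t],\qquad R_i(t)=R_i(t-1)+\omega_i(t)\,\mathbf 1\{g_i(t)>\xi_i(t)\},\tag{2}
$$

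where the $\xi_i(t)$ are independent and $\Pr\{\xi_i(t)\ge j\}=\theta^j$ for $j\ge0$.

Rule (2) preserves the coordinatewise order of rank vectors, and it commutes with adding $(1,\dots,1)$. Every trajectory satisfies $R_i(t)\le R_{i-1}(s)+S_i(s,t]$ for $s\le t$, and hence

$$R_L(N)\le K(N).\tag{3}$$

Call a slot *perfect* if all its $\omega_i$ are $1$ and all its $\xi_i$ are $0$. A perfect slot raises every rank by one. Unconditionally, $\tau_{m+1}-\tau_m$ is therefore dominated by a fixed geometric variable, so

$$\|\tau_{m+1}-\tau_m\|_r\le Cr\qquad(m\ge0,\ r\ge1).\tag{4}$$

**Lemma 1.** *We have $T_k=\tau_{k+\chi}$, where $\chi\ge0$ is independent of $(\omega,\Lambda_2,\dots,\Lambda_L)$ and satisfies $\Pr\{\chi=0\}\ge1/4$ and $\Pr\{\chi>j\}\le\theta^j$.*

*Proof.* The rows of $M_L$ numbered $\tau_1,\tau_2,\dots$ are linearly independent. Given $\omega$ and the $\Lambda_i$, their products with the first $k$ columns of $G$ are independent uniform vectors of $\mathbb F_q^k$. Let $k+\chi$ be the number of them needed to span $\mathbb F_q^k$. Then $\Pr\{\chi=0\}=\prod_{j=1}^k(1-\theta^j)\ge1/4$. A union bound over nonzero kernel vectors gives $\Pr\{\chi>j\}\le q^k\theta^{k+j}$. ∎

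**Lemma 2.** *We have $\mathbb E^\omega\theta^{R_i(N)}\le\sum_\gamma\theta^{|\gamma|}$, the sum being over the cuts of the first $i$ links with horizon $N$.*

*Proof.* By (2), the quantities $u_i(t)=\mathbb E^\omega\theta^{R_i(t)}$ satisfy

$$u_i(t)=\theta^{\omega_i(t)}u_i(t-1)+(1-\theta)\,\omega_i(t)\,u_{i-1}(t).\tag{5}$$

Since $u_i(0)=u_{i-1}(0)=1$, this gives $u_i(N)\le\sum_{s=0}^Nu_{i-1}(s)\theta^{S_i(s,N]}$. The claim follows by induction from $u_1(s)=\theta^{S_1(0,s]}$. ∎

We next measure the effect of one step $(t,i)$, $i\ge2$, on $\tau_m$. Suppose that $\omega_i(t)=1$ and $g_i(t)\ge1$. Let $R^+$ and $R^-$ be the continuations of the trajectory in which $R_i$ does and does not increase at this step. Afterwards both follow (2) with the same $\xi$'s, so $R^-\le R^+$. Define

$$\nabla_{t,i}=\mathbb E^\omega[\tau_m^--\tau_m^+\mid\mathcal F^-_{t,i}]\ge0,$$

and set $\nabla_{t,i}=0$ if $\omega_i(t)=0$ or $g_i(t)=0$. By the Markov property,

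$$
D_{t,i}:=\mathbb E^\omega[\tau_m\mid\mathcal F_{t,i}]-\mathbb E^\omega[\tau_m\mid\mathcal F^-_{t,i}]=\nabla_{t,i}\big(\nu_{t,i}-\theta^{g_i(t)}\big).\tag{6}
$$

**Lemma 3.** *For $r\ge2$,*

$$
\big(\mathbb E^\omega|D_{t,i}|^r\big)^{1/r}\le\sum_{\gamma:\ t_{i-1}=t}\theta^{(|\gamma|-m)/r}\,\mathbf 1\{K(t_L)\ge m\},
$$

*where cuts of all horizons are included.*

*Proof.* Write $\nabla_{t,i}=\sum_{N\ge t}\pi_N$, where $\pi_N$ is the conditional probability of $R_L^-(N)<m\le R_L^+(N)$. We take $\pi_N=0$ when $R^\pm$ are undefined. By (3), $\pi_N=0$ unless $K(N)\ge m$.

Let $d_j(s)$ be the conditional mean of the nonnegative quantity $\theta^{R_j^-(s)}-\theta^{R_j^+(s)}$. It vanishes if $j<i$ or $s<t$, and $d_i(t)=(1-\theta)\theta^{R_i(t-1)}$. At all later steps it obeys the linear recursion (5). Hence

$$
d_L(N)\le(1-\theta)\,\theta^{R_i(t-1)}Z,\qquad Z=\sum_{t=t_{i-1}\le\dots\le t_L=N}\theta^{\sum_{j\ge i}S_j(t_{j-1},t_j]}.
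$$

On the other hand, $d_L(N)\ge(1-\theta)\theta^{m-1}\pi_N$. Thus $\theta^{g_i(t)}\pi_N\le\theta^{R_{i-1}(t)-m}Z$, and Lemma 2 gives

$$
\mathbb E^\omega[\theta^{g_i(t)}\pi_N]\le\mathbf 1\{K(N)\ge m\}\sum_{\gamma:\ t_{i-1}=t,\ t_L=N}\theta^{|\gamma|-m}.
$$

The conditional $r$th absolute moment of $\nu_{t,i}-\theta^{g_i(t)}$ is at most $\theta^{g_i(t)}$, and $\pi_N^r\le\pi_N$. By Minkowski's inequality, the norm in the lemma is at most $\sum_N(\mathbb E^\omega[\theta^{g_i(t)}\pi_N])^{1/r}$. Subadditivity of $z\mapsto z^{1/r}$ finishes the proof. ∎

## IV. Regular Traffic with Bernoulli Losses: Upper Bounds

We now average over the traffic, beginning with a rough estimate of the ranks.

**Lemma 4.** *Let $p'=\min_{j\le i}p_j$. For $N\ge1$ and $y>0$,*

$$\Pr\{|R_i(N)-p'N|\ge y\}\le Ce^{-cy^2/N}+(N+1)^L\theta^{y/2}.$$

*In particular, $\mathbb E|R_L(N)-pN|\le C\sqrt N$.*

*Proof.* The upper tail follows from $R_i(N)\le S_j(0,N]$ for $j\le i$. Every cut of the first $i$ links has value at least $p'N-2\sum_j\max_{s\le N}|S_j(0,s]-p_js|$. By the maximal form of Hoeffding's inequality, this is at least $p'N-y/2$ except with probability $Ce^{-cy^2/N}$. In that case Lemma 2 and Markov's inequality bound the lower tail by $(N+1)^L\theta^{y/2}$. ∎

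### A. Nearly Minimum Cuts

Suppose that each slot carries an independent copy of a vector of independent Bernoulli($p$) variables. Let $\alpha_s,\beta_s,\kappa_s$ be three of its coordinates in slot $s$, and write $\alpha(s',s]$, etc., for their partial sums.

**Lemma 5.** *Let $v\ge1$ and $u,n\ge0$ be integers.*

*(a) The event $\mathcal P_n$ that $v+\beta(0,s]>\kappa(0,s]$ for all $s\le n$ has probability at most $Cv\langle n\rangle^{-1/2}$. If $W_n$ is a sum of $n$ centered terms bounded by $1$, the $s$th depending only on slot $s$, then $\mathbb E[W_n^2;\mathcal P_n]\le Cv\langle n\rangle^{1/2}$.*

*(b) Let*

$$Z_s=v+\min\Big\{\beta(0,s],\ u+\min_{0\le s'\le s}\big(\alpha(0,s']+\beta(s',s]\big)\Big\}-\kappa(0,s].$$

*The event $\mathcal Q_n$ that $Z_s>0$ for all $s\le n$ has probability at most $Cv(v+u)/\langle n\rangle$.*

*Proof.* (a) By reflection, $\Pr\{\mathcal P_n\}=\Pr\{-v<\beta(0,n]-\kappa(0,n]\le v\}\le Cv\langle n\rangle^{-1/2}$. Stopping $W$ when the inequality first fails gives $\mathbb E[W_n^2;\mathcal P_n]\le\sum_{s<n}\Pr\{\mathcal P_s\}$.

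(b) Put $X_s=v+u+\alpha(0,s]-\kappa(0,s]$ and $U_s=X_s-Z_s$. Then $U_0=u$ and $U_s=\max\{U_{s-1}+\alpha_s-\beta_s,0\}$. Both $X_s(X_s+1)$ and $U_s(U_s+1)$ have conditional drift $2p(1-p)$ at every step, including when $U_{s-1}=0$. Their difference $Z_s(Z_s+2U_s+1)$ is therefore a martingale.

Since $Z$ falls by at most one per step, stopping at its first zero gives

$$v(v+2u+1)\ge\mathbb E[(Z_n^+)^2;\mathcal Q_n]\ge\mathbb E[(Z_n^+)^2]\,\Pr\{\mathcal Q_n\}.$$

The second inequality is Harris's inequality [14], which says that increasing functions of independent variables are positively correlated. Here both $(Z_n^+)^2$ and the indicator of $\mathcal Q_n$ increase in $\alpha$, $\beta$ and $-\kappa$.

By Kolmogorov's inequality, there is a constant $C_0$ such that the minimum in $Z_n$ is at least $pn-C_0\sqrt n$ with probability at least $1/2$. Independently, $\kappa(0,n]\le pn-(C_0+1)\sqrt n$ with probability at least $c$ once $n$ is large. So $\mathbb E[(Z_n^+)^2]\ge cn$ for large $n$. For bounded $n$ the claim is trivial. ∎

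For $N\ge m\ge 1$ define

$$\psi_m(N)=N^{-1/2}\Big(1+\frac{(m-pN)^2}{N}\Big)^{-3/4}.$$

With $\eta=1/(8L^2)$, define for $0\le n\le N$

$$
f_i(n)=\begin{cases}\langle n\rangle^{-2},& i\text{ is not a worst link},\\ 1,& i\text{ is the only worst link},\\ \langle n\rangle^{-1/2},& i\text{ is the first or the last of several worst links},\\ \langle n\rangle^{\eta-1}N^{-\eta},& i\text{ is any other worst link}.\end{cases}
$$

The positivity of $\eta$ is what prevents extra logarithms when we sum over cuts.

**Lemma 6.** *For a cut $\gamma$ with horizon $N\ge m$ and an integer $x\ge0$,*

$$\Pr\{|\gamma|=m+x,\ K(N)\ge m\}\le C\langle x\rangle^C\,\psi_m(N)\prod_{i=1}^Lf_i(t_i-t_{i-1}).$$

*Proof.* Call the event $\mathcal E$. On $\mathcal E$, no cut with horizon $N$ has value below $|\gamma|-x$. We apply this to several modifications of $\gamma$.

*Step 1: links that are not worst.* Let $V$ be the number of slots to which $\gamma$ assigns such a link. Replace each such link by the nearest worst link before it, or by the first worst link if there is none. The result $\gamma^\circ$ is a cut, so $\mathcal E$ implies $\mathcal V=\{|\gamma|-|\gamma^\circ|\le x\}$.

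This event depends only on the $V$ slots, each of which contributes an independent term with mean at least $c$. By Hoeffding's inequality, for each fixed $a$,

$$\Pr\{\mathcal V\}\le C_a\langle x\rangle^a\langle V\rangle^{-a}.\tag{7}$$

The bound to be proved is at least $c\langle x\rangle^CN^{-2L-2}$, so (7) suffices if $V>N/2$. Assume from now on that $V\le N/2$, and put $v=x+V+1$.

Delete the $V$ slots and renumber the worst links $1,\dots,\ell$. The remaining slots form consecutive blocks $I_1,\dots,I_\ell$, possibly empty, of lengths $n_1,\dots,n_\ell$. Any nondecreasing assignment of worst links to these slots extends to a cut at an added value of at most $V$. Hence on $\mathcal E$:

$(*)$ no nondecreasing reassignment of the remaining slots lowers their total value by $v$ or more.

*Step 2: moving one corner.* Divide $I_j$ into a head and a tail of $\lfloor n_j/3\rfloor$ slots each, and a middle. For $j>1$, reassign the first $s$ slots of $I_j$ to link $j-1$. By $(*)$, an event of the form in Lemma 5(a) holds on the head. For $j<\ell$, reassigning the last $s$ slots to link $j+1$ gives such an event on the tail, read backwards.

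Let $\mathcal P$ be the intersection of these events. They involve disjoint slots, so

$$\Pr\{\mathcal P\}\le Cv^{2L}\Pi,\qquad \Pi=\prod_{j>1}\langle n_j\rangle^{-1/2}\prod_{j<\ell}\langle n_j\rangle^{-1/2}.$$

*Step 3: the value of the cut.* Let $I_J$ be a longest block. Its middle has at least $N/(6L)$ slots. Write $|\gamma|-pN=W_0+W+e$, where the three centered sums come from the middle of $I_J$, the other remaining slots, and the deleted slots. Then $|e|\le V$. The centered binomial variable $W_0$ is independent of $(W,e,\mathcal P,\mathcal V)$ and satisfies

$$\Pr\{W_0=z\}\le CN^{-1/2}(1+z^2/N)^{-1}.$$

The event $\mathcal E$ requires $W_0=z$ with $z=m+x-pN-W-e$. For this $z$,

$$1+(m-pN)^2/N\le Cv^2(1+z^2/N)(1+W^2/N).$$

Split $W$ into its at most $3L$ parts over heads, middles and tails. Lemma 5(a) and independence give $\mathbb E[W^2;\mathcal P]\le CNv^{2L}\Pi$. Consequently

$$\Pr\{\mathcal E\}\le\Gamma\Big(1+\frac{(m-pN)^2}{N}\Big)^{-1},\qquad\Gamma=Cv^{2L+2}\Pr\{\mathcal V\}\,N^{-1/2}\,\Pi.\tag{8}$$

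*Step 4: moving two corners.* Let $1<j<\ell$ with $j\ne J$, and let $j'$ be the neighbor of $j$ in the direction of $J$. Suppose $j'=j+1$; the other case is symmetric.

Reassign all of $I_j$ and the first $s'$ slots of $I_{j+1}$ to link $j-1$, and the next $s-s'$ slots to link $j$. Let $Y$ be the resulting change of value on $I_j$. Together with the reassignments of Step 2, $(*)$ shows that the event of Lemma 5(b) holds on the head of $I_{j+1}$, with $u=\max\{Y,0\}$. We use it in place of the earlier event on that head.

Integrating first over the middle of $I_J$ gives a factor $CN^{-1/2}$. Integrating next over this head gives $Cv(v+|Y|)/\langle n_{j'}\rangle$ in place of $Cv\langle n_{j'}\rangle^{-1/2}$. Finally, $Y$ is a centered sum over $I_j$, and $|Y|\le\langle n_j\rangle^{1/2}(1+Y^2/\langle n_j\rangle)$. The second-moment argument of Step 3 therefore lets us replace $|Y|$ by $C\langle n_j\rangle^{1/2}$ in the bound. After enlarging the constant in $\Gamma$,

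$$\Pr\{\mathcal E\}\le\Gamma\,\big(\langle n_j\rangle/\langle n_{j'}\rangle\big)^{1/2}.\tag{9}$$

*Step 5: combining the bounds.* Let $\rho=\Pr\{\mathcal E\}/\Gamma$, which is at most $1$ by (8). Multiplying (9) along the blocks from $j$ to $J$ gives $\rho^L\le(\langle n_j\rangle/\langle n_J\rangle)^{1/2}$ for all $1<j<\ell$. Since $n_J\ge N/(2L)$, it follows that

$$\rho^{1/4}\le C\prod_{1<j<\ell}(\langle n_j\rangle/N)^\eta.$$

Bound $\rho^{3/4}$ by (8). By (7), $v^{2L+2}\Pr\{\mathcal V\}\le C\langle x\rangle^C\langle V\rangle^{-2L}$, which supplies the factors $f_i$ of the links that are not worst. ∎

Put $w_r(\gamma)=\mathbb E[\theta^{(|\gamma|-m)/r};\,K(t_L)\ge m]$. This vanishes when $t_L<m$.

**Lemma 7.** *For $m\ge2$, $r\ge1$ and $2\le i\le L$,*

$$\sum_\gamma w_r(\gamma)\le Cr^C,\qquad\Big(\sum_{t}\Big(\sum_{\gamma:\ t_{i-1}=t}w_r(\gamma)\Big)^2\Big)^{1/2}\le Cr^C\sigma_m.$$

*Proof.* Summing Lemma 6 against $\theta^{x/r}$ gives $w_r(\gamma)\le Cr^C\psi_m(N)\prod_jf_j(t_j-t_{j-1})$. Treating $N\le2m/p$ and $N>2m/p$ separately, we find

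$$\sum_{N\ge m}\psi_m(N)\le C,\qquad\max_{N\ge m}\psi_m(N)\le m^{-1/2}.$$

The functions in the first and last lines of the definition of $f_i$ are at most $C/\langle n\rangle$ and have bounded sums on $[0,N]$. Convolution with them on $[0,N]$ therefore preserves bounds of the forms $C$ and $C\langle n\rangle^{-1/2}$. Also, the self-convolution of $\langle n\rangle^{-1/2}$ is bounded, and that of $\langle n\rangle^{-2}$ is at most $C\langle n\rangle^{-2}$. In particular $(f_1*\dots*f_L)(N)\le C$, which proves the first claim.

For the second claim, the sum of $\prod_jf_j$ over the cuts with $t_{i-1}=t$ and $t_L=N$ equals

$$(f_1*\dots*f_{i-1})(t)\,(f_i*\dots*f_L)(N-t).$$

We multiply this by $\psi_m(N)$, sum over $N$, and take the $\ell^2$ norm in $t$. There are three cases.

- If none of the links $1,\dots,i-1$ is a worst link, the product is at most $C\langle t\rangle^{-2}$ and the norm is at most $C$. This case requires $p_1>p$.
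- If none of $i,\dots,L$ is a worst link, the product is at most $C\langle N-t\rangle^{-2}$. By Young's inequality the norm is at most $C\|\psi_m\|_{\ell^2}\le Cm^{-1/4}$. This case requires $p_L>p$.
- Otherwise the product is at most $C\langle t\rangle^{-1/2}\langle N-t\rangle^{-1/2}$, whose $\ell^2$ norm is at most $C\sqrt{(\ln N)/N}$. Summing over $N\ge m$ against $\psi_m$ gives $C\sqrt{(\ln m)/m}$.

In each case the norm is at most $C\sigma_m$. ∎

### B. The Contributions of the Interior Nodes and the Source

Let $H_m=\mathbb E[\tau_m\mid\text{code}]$. It depends only on $\Lambda_2,\dots,\Lambda_L$.

**Lemma 8.** *For $m,r\ge2$, we have $\|H_m-\mathbb EH_m\|_r\le Cr^C\sigma_m$.*

*Proof.* The increments $\Delta_{t,i}$ of the martingale $\mathbb E[H_m\mid\mathcal F_{t,i}]$ are the averages of $D_{t,i}$ over $\omega$. Minkowski's integral inequality and Lemma 3 give $\|\Delta_{t,i}\|_r\le\sum_{\gamma:\,t_{i-1}=t}w_r(\gamma)$.

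Burkholder's inequality [15] states that $\|\sum\Delta\|_r\le(r-1)\|(\sum\Delta^2)^{1/2}\|_r$ for $r\ge2$. The right side is at most $r(\sum\|\Delta\|_r^2)^{1/2}$, and Lemma 7 applies. ∎

**Lemma 9.** *Let $X=A_k-\sum_j\Pr\{\chi=j\}H_{k+j}$. For $r\ge2$, we have $\|X\|_r\le Cr^2$. If $p_1=p$, then $\|X\|_r\le Cr^3/k$.*

*Proof.* Put $Y_j=\tau_{k+j+1}-\tau_{k+j}$. By Lemma 1, $X=\sum_{j\ge0}X_j$, where

$$X_j=\mathbb E\big[Y_j(\mathbf 1\{\chi>j\}-\Pr\{\chi>j\})\mid\text{code}\big].$$

Jensen's inequality, (4) and the independence of $\chi$ and $Y_j$ give $\|X_j\|_r\le Cr\theta^{j/r}$. This proves the first bound.

Now let $p_1=p$. Run the same code on an independent traffic $\omega'$, and mark the resulting quantities with primes. Then

$$\mathbb EX_j^2=\mathbb E\big[Y_jY_j'\operatorname{Cov}_G(\mathbf 1\{\chi>j\},\mathbf 1\{\chi'>j\})\big],$$

where the covariance is over $G$ alone.

The row spaces of $M_L(\tau_{k+j})$ and $M'_L(\tau'_{k+j})$ both have dimension $k+j$. Let $d$ be the dimension of their intersection, and condition on the images in $\mathbb F_q^k$ of a basis of the intersection. The two events then become independent, and their probabilities are the same function of the rank of these $d$ images. If $d\le k$, that rank equals $d$ except with probability $\theta^{k-d}$. So the covariance is at most $\theta^{k-d}$.

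A vector in the intersection is supported on the slots $s\le\tau_{k+j}$ with $\omega_1(s)=\omega'_1(s)=1$. Fix $\delta>0$ with $(1+3\delta)p\le1-\delta$, and let $j\le\delta k$. By Lemma 4 and Hoeffding's inequality, except with probability $Ce^{-ck}$,

$$\tau_{k+j}\le(1+2\delta)k/p\qquad\text{and}\qquad d\le(1+3\delta)pk\le(1-\delta)k.$$

With (4) and the Cauchy–Schwarz inequality, this gives $\|X_j\|_2\le Ce^{-ck}$. For $j>\delta k$ we use $\|X_j\|_2\le C\theta^{j/2}$. Thus $\|X\|_2\le Ce^{-ck}$, and Hölder's inequality yields

$$\|X\|_r\le\|X\|_2^{1/(r-1)}\|X\|_{2r}^{1-1/(r-1)}\le Cr^2e^{-ck/r}\le Cr^3/k.\qquad∎$$

Since $\sigma_{k+j}\le C\sigma_k$, Lemmas 8 and 9 give the upper bound.

**Theorem 1.** *In the model of Section II, for all $k\ge2$ and $r\ge2$,*

$$\|A_k-\mu_k\|_r\le Cr^C\sigma_k.$$

The count of cuts also locates the delay relative to the min-cut time.

**Lemma 10.** *For $k\ge2$, we have $T_k\ge T_k^*$ and $\mathbb E\,e^{c(T_k-T_k^*)}\le C$.*

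*Proof.* The first claim follows from (3) and Lemma 1. For an integer $y\ge0$, put $m=k+2y$. Markov's inequality and Lemmas 2 and 7 give

$$\Pr\{\tau_{k+y}>T^*_m\}\le\sum_N\Pr\{R_L(N)<m-y,\ K(N)\ge m\}\le\theta^y\sum_\gamma w_1(\gamma)\le C\theta^y.$$

By Lemma 1, $\Pr\{T_k>T^*_{k+2y}\}\le C\theta^y$. Each slot in which all links succeed raises $K$ by one. Hence $T^*_{k+2y}-T_k^*\le Cy$ except with probability $e^{-cy}$. So $T_k-T_k^*$ has an exponential tail, uniformly in $k$. ∎

## V. Regular Traffic with Bernoulli Losses: Lower Bounds

We show that the diagonal coefficients alone produce a variance of order $\sigma_k^2$. With $\nabla_{t,i}$ taken for $m=k$, define

$$J_{t,i}=\mathbb E\big[\nabla_{t,i}\,\theta^{g_i(t)};\ R_{i-1}(t)>R_{i-1}(t-1)\big].$$

**Lemma 11.** *We have $\operatorname{Var}A_k\ge c\sum_{t,i}J_{t,i}^2$.*

*Proof.* Let $z_{t,i}=\mathbf 1\{\lambda_i(t,t)=0\}$. This variable is $\mathcal F_{t,i}$-measurable and independent of $(\omega,\mathcal F^-_{t,i})$. So $\operatorname{Cov}(\tau_m,z_{t,i})=\mathbb E[D_{t,i}z_{t,i}]$.

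If $R_{i-1}$ increases in slot $t$, then $\nu_{t,i}=1$ forces $z_{t,i}=1$, and their conditional covariance is $(1-\theta)\theta^{g_i(t)}$. If it does not increase, the off-diagonal coefficients already make the outgoing vector uniform in the row space, and the conditional covariance is zero.

By (6), $\operatorname{Cov}(\tau_m,z_{t,i})$ is therefore nonnegative for every $m$, and it equals $(1-\theta)J_{t,i}$ for $m=k$. Lemma 1 gives

$$\operatorname{Cov}(A_k,z_{t,i})=\sum_j\Pr\{\chi=j\}\operatorname{Cov}(\tau_{k+j},z_{t,i})\ge\tfrac14(1-\theta)J_{t,i}.$$

The $z_{t,i}$ are independent, so Bessel's inequality proves the lemma. ∎

The numbers $J_{t,i}$ depend only on the law of the rank process, so we may work with (2). Say that slot $t$ is *wasted on link $i$* if $\omega_i(t)=1$ and $R_i$ does not increase. Rule (2) has the following consequence.

$(**)$ Suppose that $R^+-R^-=(0,\dots,0,1,\dots,1)$ at the end of a slot, with the ones starting at position $i$. Then this remains true until $R^+$ wastes a slot on link $i$.

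Indeed, the two processes have equal backlogs at every other link, and at link $i$ the backlog of $R^-$ is the larger one.

**Lemma 12.** *If $p_1>p$ and $b$ is the first worst link, then $J_{1,b}\ge c$.*

*Proof.* If slot 1 is perfect, then $g_b(1)=1$, $R^+(1)=(1,\dots,1)$, and $(**)$ applies with $i=b$. If $R^+$ never wastes a slot on link $b$, then $\tau_k^--\tau_k^+\ge1$. It thus suffices to show that, with positive probability, the chain started from zero never wastes a slot on link $b$.

For any fixed $n$, with positive probability, $R_1,\dots,R_{b-1}$ increase and $\omega_b=0$ in each of the first $n$ slots. Given this, the expected number of slots ever wasted on link $b$ is at most

$$\sum_{s\ge1}\mathbb E\min\big\{1,\ \theta^{\,n+R_{b-1}(s)-S_b(0,s]}\big\}.$$

Since $\min_{j<b}p_j>p_b$, Lemma 4 bounds the $s$th term by $Ce^{-cs}$, uniformly in $n$. Each term tends to zero as $n\to\infty$. So the sum is below $1/2$ for a suitable fixed $n$. ∎

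Let $\zeta$ be the last slot up to $\tau_{k-1}$ that is wasted on link $L$, with $\zeta=0$ if there is none.

**Lemma 13.** *For $t\ge1$, we have $J_{t+1,L}\ge c\Pr\{\zeta=t\}$.*

*Proof.* Let $\mathbf R$ be the rank vector just before step $(t,L)$. Let $\varphi(\mathbf R)$ be the probability that the chain, started from $\mathbf R$ at the beginning of a slot, reaches $R_L=k-1$ without waste on link $L$. Set $\varphi(\mathbf R)=0$ if the last coordinate is already at least $k-1$. Then

$$\Pr\{\zeta=t\}=p_L\,\mathbb E[\theta^{g_L(t)}\varphi(\mathbf R)].$$

With probability at least $c$, independently of $\mathbf R$, we have $\omega_L(t)=0$ and slot $t+1$ is perfect. In that case $R_{L-1}$ increases in slot $t+1$ and $g_L(t+1)=g_L(t)+1$. The upper continuation at step $(t+1,L)$ then starts from $\mathbf R+(1,\dots,1)$. By $(**)$, $\tau_k^--\tau_k^+\ge1$ with conditional probability at least $\varphi(\mathbf R)$. Hence $J_{t+1,L}\ge c\,\mathbb E[\theta^{g_L(t)+1}\varphi(\mathbf R)]$. ∎

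**Lemma 14.** *For large $k$, the sum $\sum_{t\ge1}\Pr\{\zeta=t\}^2$ is at least $ck^{-1/2}$ if $p_L>p$, and at least $c(\ln k)/k$ if $p_1=p_L=p$.*

*Proof.* First let $p_L>p$. Let $u_1,u_2,u_3$ be the integer parts of $k/p-2B\sqrt k$, $k/p-B\sqrt k$ and $k/p+B\sqrt k$. Here $B$ is a constant and $k$ is large in terms of $B$. By Lemma 4, $u_2<\tau_{k-1}\le u_3$ except with probability $C/B$.

The number of slots in $(u_1,u_2]$ wasted on link $L$ is $S_L(u_1,u_2]-R_L(u_2)+R_L(u_1)$. Its mean distance from $(p_L-p)B\sqrt k$ is at most $C\sqrt k$, so it is positive except with probability $C/B$. For large $B$ we obtain $\Pr\{u_1<\zeta\le u_3\}\ge1/2$, and the Cauchy–Schwarz inequality gives the claim.

Now let $p_1=p_L=p$. Both $\mathbf 1\{g>\xi\}$ and $g-\mathbf 1\{g>\xi\}$ are nondecreasing in the integer $g$. By induction along the links, rule (2) therefore preserves the order of the vectors of differences $(R_{i-1}-R_i)_{i\ge2}$, and of the backlogs. The initial differences are zero, the smallest possible. This has two consequences:

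- The probability $e(t)=p\,\mathbb E\theta^{g_L(t)}$ that slot $t$ is wasted on link $L$ is nonincreasing in $t$.
- From any state, the expected number of such slots among the next $n$ is at most $F(n)=\sum_{t\le n}e(t)=pn-\mathbb ER_L(n)$.

Lemma 4 gives $F(n)\le C\sqrt n$. The inequality $R_L(n)\le\min\{S_1(0,n],S_L(0,n]\}$ gives $F(n)\ge c\sqrt n$. So, for a large integer constant $B$,

$$e(t)\ge\frac{F(Bt)-F(t)}{Bt}\ge\frac c{\sqrt t}.$$

Let $u=\lfloor k/p-k^{2/3}\rfloor$ and $1\le n\le u$. Applying the Markov property at the first wasted slot in $(u-n,u]$, we get

$$\Pr\{\text{some slot of }(u-n,u]\text{ is wasted on link }L\}\ge\frac{n\,e(u)}{1+F(n)}\ge c\sqrt{n/k}.$$

By Lemma 4, $u<\tau_{k-1}\le u+3k^{2/3}$ except with probability $o(1/k)$. Therefore

$$\Pr\{\zeta\ge1,\ |\zeta-u|\le n\}\ge c\sqrt{n/k}\qquad(3k^{2/3}\le n\le u).$$

Put $h_j=\Pr\{\zeta\ge1,\ |\zeta-u|=j\}$. Hardy's inequality states that $\sum_{n\ge0}\big(\frac1{n+1}\sum_{j=0}^nh_j\big)^2\le4\sum_jh_j^2$. Hence

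$$8\sum_{t\ge1}\Pr\{\zeta=t\}^2\ge4\sum_jh_j^2\ge\sum_{3k^{2/3}\le n\le u}\frac c{nk}\ge\frac{c\ln k}k.\qquad∎$$

Combining Lemmas 11–14 with Theorem 1 gives the order of the variance.

**Theorem 2.** *In the model of Section II, for all sufficiently large $k$,*

$$c\,\sigma_k^2\le\operatorname{Var}A_k\le C\sigma_k^2.$$

We finally translate these bounds into statements about the $\epsilon$-constrained average coding delay.

**Theorem 3.** *In the model of Section II, there are $\epsilon_0>0$ and $k_0$, depending only on $q,L,p_1,\dots,p_L$, such that the following hold.*

*(i) For $k\ge k_0$ and $0<\epsilon\le\epsilon_0$,*

$$c\,\sigma_k\le a_k(\epsilon)-\mu_k\le C\sigma_k\ln^C(1/\epsilon).$$

*(ii) For $k\ge2$ and $0<\epsilon<1$,*

$$\mathbb ET_k^*\le a_k(\epsilon)\le\mathbb ET_k^*+C\ln(2/\epsilon).$$

*(iii) If $p_1=p$, then $A_k-\mu_k\to0$ for almost every dense code. If $p_1>p$, this convergence fails even in probability.*

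*Proof.* Put $X=(A_k-\mu_k)/\sigma_k$. For $\epsilon\le e^{-2}$, Theorem 1 with $r=\ln(1/\epsilon)$ and Markov's inequality give $\Pr\{|X|>eCr^C\}\le\epsilon$. This is the upper bound in (i).

By Theorems 1 and 2, $\mathbb EX^2\ge c$ and $\mathbb EX^4\le C$. Since $\mathbb EX=0$, Hölder's inequality gives $\mathbb EX^+=\frac12\mathbb E|X|\ge c$. The Paley–Zygmund inequality then gives $\Pr\{X>c\}>\epsilon_0$ for suitable constants, which is the lower bound in (i).

For (ii), Lemma 10 and Jensen's inequality give $A_k\ge\mathbb ET_k^*$ and $\mathbb E\,e^{c(A_k-\mathbb ET_k^*)}\le C$. Markov's inequality finishes this part.

The first claim of (iii) follows from the tail bound on $|X|$ with $\epsilon=k^{-2}$ and the Borel–Cantelli lemma. The second follows from $\Pr\{X>c\}>\epsilon_0$ with $\sigma_k=1$. ∎

## VI. Comparison with the Existing Literature

All comparisons below are for a fixed network. The bounds of [5], [6] display their dependence on $L$ and also cover Poisson transmissions, whereas ours do neither. We also leave open the limiting distribution of $(A_k-\mu_k)/\sigma_k$.

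### A. Identical Links

The bound of [5] on the $\epsilon$-constrained average coding delay is $k/p+O(\sqrt{k\ln(k/\epsilon)})$. Since $\mathbb ET_k^*=k/p+O(\sqrt k)$ [2], [4], Theorem 3(ii) gives $k/p+O(\sqrt k+\ln(1/\epsilon))$.

Theorems 1 and 2 describe a much finer scale. For fixed $\epsilon$, the average coding delays of all but a fraction $\epsilon$ of the codes lie in a window of width $O(\sqrt{(\ln k)/k})$. This order is sharp when $\epsilon$ is small.

By contrast, $\operatorname{Var}T_k\ge ck$. To see this, note that slots in which all links fail leave (2) unchanged. Given $\chi$ and the sequence of the other slots, $T_k$ is therefore a sum of at least $k$ independent, nondegenerate geometric variables. The share $\operatorname{Var}A_k/\operatorname{Var}T_k$ of the variance explained by the code is thus $O((\ln k)/k^2)$.

### B. Non-Identical Links

For a unique worst link, $\mathbb ET_k^*=k/p+O(1)$ by [3], [4]. The binary bound of [5] is $k/p+O(f(k)\ln(k/\epsilon))$, with $f$ tending to infinity arbitrarily slowly. Theorem 3(ii) gives $k/p+O(\ln(2/\epsilon))$ over every fixed field. If the worst link comes first, Theorem 3(i) and Lemma 10 give $k/p+O(1)$ even when $\epsilon$ decays polynomially in $k$.

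The analysis in [3], [4] moves the worst link to the front, using the interchangeability of queues in tandem. The variance of the average coding delay has no such symmetry, even under reversal.

Indeed, transposing the leading $N\times N$ block of $M_L(N)$ and reversing the order of the slots gives a matrix distributed as the corresponding block for the reversed network. By Lemma 1, the distribution of $T_k$ is therefore the same for $(p_1,\dots,p_L)$ as for $(p_L,\dots,p_1)$, over every field.

For example, two-link networks with success probabilities $(1/2,\,3/4)$ and $(3/4,\,1/2)$ have exactly the same coding delay distribution. Over the first, the average coding delays of two independently drawn dense codes differ by order $k^{-1/4}$ in root mean square. Over the second, the difference remains of order one as $k$ grows.
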